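# Total robustness at a nearly parametric rate in nonparametric regression with unknown error distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression procedure is totally robust if it withstands covariate measurement error, a wrong regression model and a wrong error distribution at once. Existing guarantees contain a term that measures how wrong the working distributions are, and this term does not vanish with the sample size. We show that, for classical error and very smooth models, working distributions can be dispensed with at almost no cost. The regression function and the latent density are unknown meromorphic functions of finite order on an unknown bounded interval. The measurement error and the outcome noise have arbitrary unknown laws, and there are no replicates or instruments. Under contamination of level $\varepsilon$, a minimum-discrepancy estimator recovers the model, up to translation, at the rate $(n^{-1/2}+\varepsilon)^{1-o(1)}$. Subject to a generic endpoint condition, the underlying stability bound holds if and only if the regression function is not rational. As a consequence, Gaussian process posteriors contract at the rate $n^{-1/2+o(1)}$ for prior-almost every truth, whatever priors are placed on the two error laws.

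## 1 Introduction

### 1.1 Background and motivation

Corrections for measurement error (ME) in nonlinear regression usually depend on distributions that the analyst cannot check. Chen et al. (2025) call protection against ME and against mistakes in all of these inputs *total robustness*. They impute the latent covariate under a working model and then minimize a maximum mean discrepancy (MMD). Their excess-risk bound contains the term
$$\{1-\exp(-\mathrm{KL}_X-\mathrm{KL}_N-\mathrm{KL}_E)\}^{1/2},$$
where the divergences compare the true and working laws of the latent covariate, the ME and the outcome. They leave open Gaussian process (GP) regression without a known ME law, and near-optimal rates under contamination. We address both questions with a bound in which no such term appears.

*With a known ME law*, deconvolution rates deteriorate as that law becomes smoother. Under normal ME they are logarithmic over Hölder classes (Fan and Truong, 1993). Faster rates are available for supersmooth functions (Comte and Taupin, 2007) and for parametric families (Butucea and Taupin, 2008), with exponents that depend on the ME law. The GP contraction rates of Zhou et al. (2023) require normal ME whose variance tends to zero.

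*With unknown error laws*, Schennach and Hu (2013) and Gassiat et al. (2022) proved that the model is typically identified. Capitao-Miniconi et al. (2023) estimate the support of a latent signal, such as a regression graph, at a logarithmic rate. Capitao-Miniconi and Gassiat (2022) treat the radius of a sphere. The arXiv versions of the last two papers also state a nearly parametric rate for the latent characteristic function near the origin, uniformly over closed identifiable classes. We do not use that statement: Proposition 2 below shows that it needs further hypotheses, even for an exponential regression function. Unknown errors therefore cannot in general be reduced to known ones.

### 1.2 Problem setting

Let $I=[-1,1]$. The reference model is
$$W=X+N,\qquad Y=g(X/\ell)+E, \tag{1}$$
where $X,N,E$ are independent and $X/\ell$ has density $f$ on $I$. The laws $F_N$ and $F_E$ are arbitrary and need not have moments. They absorb translations, so centring the support of $X$ and setting $g(0)=0$ loses no generality. The parameter is $\theta=(\ell,f,g)$, with true value $\theta_0$. With $\|\cdot\|$ the supremum norm on $I$, the loss is
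$$d(\theta,\theta_0)=|\ell-\ell_0|+\|f-f_0\|+\|g-g_0\|.$$

*Parameter space.* Let $\mathcal E_M$ be the set of entire functions satisfying $|F(z)|\le\exp\{(2+|z|)^M\}$. For an integer $M\ge2$, let $\Theta_M$ consist of the $\theta$ such that

- $1/M\le\ell\le M$, and $f\ge1/M$ on $I$;
- for some $p\in\mathcal E_M$ with $p\ge 1/M$ on $I$, both $pf$ and $pg$ extend to members of $\mathcal E_M$.

Each $\Theta_M$ is compact by Montel's theorem. Put $\Theta=\bigcup_M\Theta_M$. Thus $f$ and $g$ are meromorphic of finite order. This infinite-dimensional class contains sigmoid and probit curves, one-hidden-layer tanh networks, squared-exponential GP paths and truncated normal location mixtures.

*Misspecification.* The data need not follow (1). We draw $n$ independent copies of any pair $(W',Y')$ that can be coupled with $(W,Y)$ so that
$$\mathbb E\min\{1,|(W',Y')-(W,Y)|\}\le\varepsilon .$$
An adversary then replaces up to $\varepsilon n$ of them. We call the result an $\varepsilon$-misspecified sample. This covers Huber contamination, $L^1$ errors in $f$ or $g$, and mild heteroscedasticity. The shapes of $F_N$ and $F_E$ contribute nothing to $\varepsilon$.

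| Work | Regression function | ME law | Guarantee |
|---|---|---|---|
| Fan and Truong (1993) | Hölder | known | logarithmic rate for normal ME |
| Schennach and Hu (2013) | nonparametric | unknown | identification |
| Capitao-Miniconi et al. (2023) | nonparametric | unknown | logarithmic rate for the graph |
| Zhou et al. (2023) | Hölder, GP prior | known normal | contraction as ME vanishes |
| Chen et al. (2025) | parametric | working law | bound with a nonvanishing term |
| This paper | meromorphic, not rational | unknown | $(n^{-1/2}+\varepsilon)^{1-o(1)}$ at each truth |

*Table 1. Guarantees for regression with classical ME.*

### 1.3 Main contributions

Our main result, Theorem 1, is a nearly Lipschitz stability bound for recovering $\theta_0$ from the observed law when both error laws are unknown. It gives nearly optimal rates in $n$ and $\varepsilon$ for an MMD estimator and its posterior bootstrap (Theorem 2), and a contraction rate for ordinary posteriors (Corollary 1). Two lower bounds delimit the result. The stability bound fails at every rational regression function (Proposition 1). If the latent density is merely analytic, no polynomial rate need exist, even in a one-parameter regression model (Proposition 2).

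## 2 Methodology

### 2.1 MMD target

For a law $P$ on $\mathbb R^2$, let $\Phi_P$ be its characteristic function and $P^\otimes$ the product of its marginals. For a function of two variables, write $\Phi^\otimes(s,t)=\Phi(s,0)\Phi(0,t)$. Let $P_\theta$ be the law of the noiseless pair $(X,g(X/\ell))$, with characteristic function $\Phi_\theta$. For the standard Gaussian kernel, define
$$D(P,\theta)=\mathrm{MMD}\big(P*P_\theta^\otimes,\;P^\otimes*P_\theta\big)=\big\|\Phi_P\Phi_\theta^\otimes-\Phi_P^\otimes\Phi_\theta\big\|_{L^2(\mathsf N)},$$
where $\mathsf N$ is the standard normal law on $\mathbb R^2$. This is the contrast of Gassiat et al. (2022), written as an MMD. If $P$ follows (1) with parameter $\theta$, each argument of the MMD contains one copy of $F_N\otimes F_E$. Hence $D(P,\theta)=0$ for all error laws.

### 2.2 Estimator and posterior bootstrap

Put $M(\theta)=\min\{M:\theta\in\Theta_M\}$ and $\delta_n=n^{-1/2}\log n+\varepsilon$. Let $\hat\theta(P)$ minimize
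$$D(P,\theta)+\delta_nM(\theta)$$
over $\Theta$ to within $\delta_n$. A measurable choice is obtained by searching a countable set that is dense in each $\Theta_M$.

The point estimator is $\hat\theta_n=\hat\theta(P_n)$, where $P_n$ is the empirical law of the sample. Following Lyddon et al. (2018) and Dellaporta et al. (2022), a posterior bootstrap draw is $\hat\theta(P)$, where $P$ is drawn from the Dirichlet process posterior with base measure $c_0\mathbb Q+nP_n$. The concentration $c_0\ge0$ is fixed and the centring law $\mathbb Q$ is arbitrary.

## 3 Theoretical assessments

### 3.1 Notations and assumptions

For $r>0$, let
$$\Delta_r(\theta)=\big\|\Phi_{\theta_0}\Phi_\theta^\otimes-\Phi_{\theta_0}^\otimes\Phi_\theta\big\|_{L^2([-r,r]^2)}.$$
Two assumptions are placed on the truth. Neither is imposed on the candidates $\theta$.

**A1.** The function $g_0$ is not a ratio of two polynomials.

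**A2.** We have $g_0(1)\ne g_0(-1)$, and $g_0'(x)\neq0$ at every $x\in I$ with $g_0(x)=g_0(-1)$.

Monotonicity is not required. Proofs are in Appendix A, and Appendix B checks the assumptions for sigmoid curves and GP paths.

### 3.2 Stability bound

**Theorem 1.** *Let $\theta_0\in\Theta$ satisfy A1–A2. For every $M$, $r>0$ and $\gamma\in(0,1)$ there is $C<\infty$ such that*
$$d(\theta,\theta_0)\le C\,\Delta_r(\theta)^{1-\gamma}\qquad\text{for all }\theta\in\Theta_M. \tag{2}$$

The mechanism is as follows. Accuracy $\delta$ near the origin controls moments only up to an order $k$ proportional to $\log(1/\delta)/\log\log(1/\delta)$. Describing a member of $\Theta_M$ to that accuracy takes a large multiple of $k$ coefficients. Powers of the response supply the missing information, because they make the Cauchy transform of a perturbation as small as $|g_0|^{-k}$ wherever $g_0$ is large in the complex plane. Under A1, $g_0$ outgrows every rational function, and this suffices. A related contrast between algebraic and transcendental sets appears in Sadullaev (1983).

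The main difficulty is that the two error laws can imitate such perturbations. We remove the outcome noise by a Stein-type integration by parts. We then show that the ME perturbation is almost concentrated on a discrete set of complex shifts, and remove those shifts with a differential operator.

### 3.3 Rates and posterior contraction

**Theorem 2 (Total robustness).** *Let $\theta_0\in\Theta$ satisfy A1–A2, let $F_N,F_E$ be arbitrary, and let $\gamma\in(0,1)$. There is $C<\infty$ such that, for all $n\ge3$, $\varepsilon\in[0,1]$ and $\varepsilon$-misspecified samples,*
$$d(\hat\theta_n,\theta_0)\le C\Big(\frac{\log n}{\sqrt n}+\varepsilon\Big)^{1-\gamma}$$
*on an event of probability at least $1-\exp\{-(\log n)^2/18\}$. On that event, a posterior bootstrap draw satisfies the same bound with conditional probability at least $1-9/(\log n)^2$. The constant depends on the error laws only through a number $r>0$ such that both their characteristic functions have modulus at least $1/2$ on $[-r,r]$.*

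**Remark 1.** (a) If an upper bound $M$ on $M(\theta_0)$ is available, one may minimize $D$ over $\Theta_M$ without a penalty. The same proof applies, and $\varepsilon$ need not be known.

(b) Suppose that the original errors have mean zero and finite variance, and that $\varepsilon=0$. The two translations are then estimated at the same rate by $\bar W-\hat\ell\int_Ix\hat f$ and $\bar Y-\int_I\hat g\hat f$.

**Corollary 1 (Posterior contraction).** *Let $\Pi$ be any prior on $(\theta,F_N,F_E)$ under which $\theta$ almost surely belongs to $\Theta$ and satisfies A1–A2. For $\Pi$-almost every truth and independent observations from (1),*
$$\Pi\big\{d(\theta,\theta_0)>n^{-1/2+\gamma}\mid W_{1:n},Y_{1:n}\big\}\to0\quad\text{almost surely, for every }\gamma>0 .$$
*This applies to a squared-exponential GP prior on the regression function, a Dirichlet process location mixture of normals truncated to a random interval for the latent density, and any priors on the error laws.*

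### 3.4 Lower bounds

**Proposition 1 (Rational regression functions).** *Let $\theta_0\in\Theta$ have rational $g_0$, and let both errors be standard normal. There are $c>0$ and $M$ with the following property. For every small $\delta$, some $\theta=(\ell_0,f_0,g)\in\Theta_M$ has $\|g-g_0\|=\delta^{1-c}$, while the $\chi^2$-divergence between the two observed laws is at most $\delta^2$.*

Since $\Delta_r(\theta)=O(\delta)$ here, (2) fails. Under A2, therefore, the conclusion of Theorem 1 is equivalent to A1.

Take $\delta=\max(n^{-1/2}/2,\varepsilon)$ in Le Cam's two-point argument. Every estimator then errs by at least $\delta^{1-c}/2$, with probability at least $1/3$, at one of the two parameters. The constant in Theorem 2 consequently cannot be uniform in the truth. At an arbitrary $\theta_0$, the alternative $g_0(x)+\eta x$ has $\chi^2$-divergence $O(\eta^2)$ by (13) below. In the same two-point sense, no rate can beat $n^{-1/2}+\varepsilon$.

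**Proposition 2 (Analytic latent densities).** *Consider $W=X+N$ and $Y=\beta e^X+E$ with $\beta\in[1/2,2]$. Let the errors have mean zero and unknown densities bounded by $Ce^{-|x|}$, for a sufficiently large fixed $C$. Let $X$ be supported on an interval of length two. Assume that its density extends holomorphically to the concentric disc of radius two and stays within $1/4$ of $1/2$ there. For no $\gamma>0$ is $\beta$ or $\operatorname{var}(X)$ estimable at the rate $n^{-\gamma}$ uniformly over this class.*

If $F_N$ were known, $\operatorname{var}(X)$ would be estimable at the rate $n^{-1/2}$. The variance is also a Hölder-continuous functional of the latent characteristic function near the origin. That function therefore admits no polynomial rate in this class either.

## 4 Discussion

For very smooth, nonrational regression functions, complete ignorance of both error laws changes neither the exponent of $n$ nor that of $\varepsilon$ in the parametric rate.

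The result has clear limits. It concerns a scalar covariate with classical error, and a latent density that is positive up to the ends of a bounded interval. Berkson error, unbounded supports and several covariates remain open. The proof of Theorem 1 uses compactness, so neither the constant nor the $o(1)$ in the exponent is explicit. We make no claim about efficient computation or the coverage of credible sets.

# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 1

Rescale so that $\ell_0=1$, and enlarge $M$ so that $\theta_0\in\Theta_M$. Write $f,g,p$ for the functions attached to $\theta_0$. Integrals without limits are over $I$, and $\|Q\|_R$ is the supremum of $|Q|$ on the closed disc or bidisc of radius $R$. Put
$$\phi(s,t)=\int e^{sx+tg(x)}f(x)\,dx,\qquad \phi_j(s)=\partial_t^j\phi(s,0).$$

We use three standard facts.

**(F1)** Let $B$ be a segment or disc, and $K$ a compact set, in a domain $\Omega\subset\mathbb C$. By the two-constants theorem, there is $\vartheta\in(0,1)$ such that every bounded holomorphic $F$ satisfies $\sup_K|F|\le(\sup_B|F|)^\vartheta(\sup_\Omega|F|)^{1-\vartheta}$.

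**(F2)** On polynomials of degree at most $k$, the following norms agree up to factors $C^{k+1}$: the supremum on any fixed disc or segment, the $L^2(I)$ norm, and the sum of the absolute coefficients.

**(F3)** If $R\ge2\rho$ and $Q_k$ is the Taylor polynomial of $Q$ of total degree $k$, then $\|Q-Q_k\|_\rho\le(\rho/R)^k\|Q\|_R$. For $Q\in\mathcal E_{M'}$ and large $k$, the choice $R=k^{1/M'}$ bounds this by $C^kk^{-k/M'}$.

The proof concerns a sequence $\eta=\eta_n\to0$, whose index we usually omit. Set $m=\log(1/\eta)/\log\log(1/\eta)$. If $k\sim\kappa m$ with $\kappa>0$ fixed, then
$$C^k=\eta^{o(1)},\qquad k^k=\eta^{-\kappa+o(1)}. \tag{3}$$
We use the following terms.

- A sequence of numbers is *small* if it is $O(\eta^c)$ for some $c>0$.
- A family of entire functions is *tame* if it lies in a single $\mathcal E_{M'}$. Sums, products, derivatives and bounded translations preserve tameness.
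- A sequence of linear functionals $L$, in one or two variables, is *null* if $|L(Q)|\le C\|Q\|_\rho$ for fixed $C$ and $\rho\ge1$, and $L(e^{s\cdot z})$ is small uniformly for $s$ in a complex neighbourhood of $0$.

We first prove five lemmas. In Lemmas 1 and 2, the constants in the conclusions depend only on those in the hypotheses. These lemmas may therefore be applied uniformly in an auxiliary parameter.

**Lemma 1.** *If $L$ is null, there are $c,\kappa>0$ such that its moments of order at most $k=\lfloor\kappa m\rfloor$ are $O(\eta^c)$, and*
$$|L(Q)|\le C\{\eta^c+(\rho/R)^k\}\|Q\|_R\qquad(R\ge2\rho). \tag{4}$$
*In particular, $L(Q)$ is small uniformly over any tame family.*

*Proof.* By Cauchy's estimates, these moments are at most $C^kk!\,\eta^{c_1}$ for some $c_1>0$. Take $\kappa=c_1/2$ and use (3). The polynomial $Q_k$ has at most $(k+1)^2$ coefficients, each bounded by $\|Q\|_R$, so (F3) gives (4). For the last claim take $R=k^{1/M'}$. ∎

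**Lemma 2.** *Let $\Omega\supset I$ be an open ellipse near whose closure $g$ is holomorphic. There are $C$ and $\vartheta\in(0,1)$ such that, for every $J$ and every bounded holomorphic $F$ on $\Omega$,*
$$\|F\|\le C\Big\{\max_{j\le J}\Big|\int Fg^j\Big|+2^{-J}\|F\|\Big\}^{\vartheta}\big(\sup_\Omega|F|\big)^{1-\vartheta}. \tag{5}$$
*Further, let $w\not\equiv0$ be holomorphic near $I$, and let $F_n$ be tame. If $\int wF_ne^{tg}$ is small uniformly for $t$ near $0$, then $\|F_n\|$ is small.*

*Proof.* Normalize $\sup_\Omega|F|=1$, and let $\epsilon$ be the expression in braces. A geometric series shows that
$$\mathcal G(y)=\int \frac{F(x)}{y-g(x)}\,dx$$
satisfies $|\mathcal G(y)|\le\epsilon$ for $|y|\ge2\max(1,\|g\|)$.

By A2, $g$ has holomorphic local inverses $\xi_1,\xi_2,\dots$ on a small disc $B$ centred at $y_*=g(-1)$, one for each of the finitely many solutions of $g=y_*$ in $I$. Here $\xi_1(y_*)=-1$, and the other solutions are interior. Put
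$$\varrho_1=\pm F(\xi_1)\xi_1',\qquad \varrho_2=\sum_{i\ge2}\pm F(\xi_i)\xi_i',$$
with the signs of the $\xi_i'(y_*)$. These functions are holomorphic and bounded by a constant on $B$. The image of $F\,dx$ under $g$ has density $\varrho_2$ on one side of $y_*$, and $\varrho_1+\varrho_2$ on the other.

On each side, choose a small disc in $B$ that is centred on the real axis and whose closure avoids $y_*$. By deforming the path of integration, $\mathcal G$ continues into this disc from above and from below, with a constant bound. The two continuations differ by $\pm2\pi i$ times the density. By (F1), both are at most a constant times a fixed power of $\epsilon$ on a smaller disc.

Applying (F1) on $B$, the same type of bound holds for $\varrho_2$ and $\varrho_1+\varrho_2$ near $y_*$. It therefore holds for $\varrho_1$, and so for $F$ near $-1$. A last application of (F1), on $\Omega$, gives (5).

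For the second claim, shrink $\Omega$ so that $w$ is bounded and holomorphic on it. Apply (5) and (F2) to $wq$, where $q$ is a polynomial of degree at most $k'$. For a large enough fixed integer $K_0$, the term $2^{-J}$ with $J=K_0k'$ is absorbed, and
$$\|q\|\le C^{k'}\max_{j\le K_0k'}\Big|\int wqg^j\Big|.$$
By Lemma 1, the integrals $\int wF_ng^j$ are uniformly small for $j\le k=\lfloor\kappa m\rfloor$. Let $q$ be the Taylor polynomial of $F_n$ of degree $k'=\lfloor k/K_0\rfloor$. Then $\|F_n-q\|$ is small by (F3), and $\|q\|$ is small by the last display and (3). ∎

**Lemma 3.** *For large $|s|$,*
$$|\phi_0(s)|+|\phi_1(s)|\asymp e^{|\operatorname{Re}s|}/|s|. \tag{6}$$
*There are finitely many entire functions $\sigma_j$ of exponential type with $\sum_j\sigma_j\phi_j=1$.*

*Proof.* For smooth $F$, integration by parts gives
$$\int e^{sx}F=s^{-1}\{F(1)e^s-F(-1)e^{-s}\}+O(|s|^{-2}e^{|\operatorname{Re}s|}).$$
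This yields the upper bound in (6). The lower bound follows by taking $F=\{g-g(\mp1)\}f$ when $\pm\operatorname{Re}s\ge0$. It uses only $f(\pm1)>0$ and $g(1)\ne g(-1)$.

Thus $\phi_0$ and $\phi_1$ have finitely many common zeros. By (5) with $F=e^{sx}f$, no $s$ is a zero of every $\phi_j$. Hence $\sum_{j\le J}|\phi_j(s)|\ge c/(1+|s|)$ for some $J$. By Hörmander (1967, Theorem 1), finitely many entire functions of exponential type generate the ring of all such functions whenever the sum of their moduli is at least $ce^{-C|s|}$. ∎

The next lemma adapts the identification argument of Gassiat et al. (2022).

**Lemma 4.** *If $\tilde\theta\in\Theta$ and $\Delta_r(\tilde\theta)=0$, then $\tilde\theta=\theta_0$.*

*Proof.* Let $\tilde\phi(s,t)=\int e^{s\tilde\ell x+t\tilde g}\tilde f$. Near the origin, $\tilde\phi=\alpha(s)\beta(t)\phi$ with $\alpha(0)=\beta(0)=1$. Each $\alpha\phi_j$ is a linear combination of the entire functions $\tilde\phi_i$, so $\alpha=\sum_j\sigma_j\alpha\phi_j$ is entire. Moreover,
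$$\tilde\phi_0=\alpha\phi_0,\qquad\tilde\phi_1=\alpha\{\phi_1+\beta'(0)\phi_0\}.$$
Letting real $s\to\pm\infty$ in $\tilde\phi_1/\tilde\phi_0$ gives $\tilde g(\pm1)=g(\pm1)+\beta'(0)$. The analogue of (6) therefore holds for $\tilde\theta$, and $|\alpha(s)|\asymp e^{(\tilde\ell-1)|\operatorname{Re}s|}$ for large $|s|$.

Either $\alpha$ or $1/\alpha$ is thus bounded near infinity, so $\alpha$ is a polynomial. The same estimate forces $\tilde\ell=1$ and $\alpha\equiv1$. The displayed identities now give $\tilde f=f$ and $\tilde g=g+\beta'(0)$. Finally, $\tilde g(0)=g(0)$. ∎

The last lemma is where the nonrationality in A1 is needed.

**Lemma 5.** *Given $A,B>0$, the following holds for all sufficiently large $R$. If $v\le0$ is subharmonic on $\{|\zeta|>2\}$ and*
$$v(\zeta)\le-\log^+\{\min(|g(\zeta)|,R)/B\}\qquad(2<|\zeta|\le R),$$
*then $v\le-A$ on $|\zeta|=3$.*

*Proof.* Otherwise there are $R_j\to\infty$ and corresponding $v_j$ with $\max_{|\zeta|=3}v_j>-A$. Subharmonic functions that are uniformly bounded above either tend to $-\infty$ locally uniformly, or have a subsequence converging in $L^1_{\rm loc}$ to a subharmonic $v\not\equiv-\infty$ (Hörmander, 1983, Theorem 4.1.9). The second case applies. The limit satisfies $v\le-\log^+|g/B|$ almost everywhere, and hence everywhere by the sub-mean inequality.

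The mean of $v$ over $|\zeta|=t$ is a finite, nonpositive, convex function of $\log t$. Its slope is therefore bounded for $t\ge3$, so the Riesz measure of $v$ has finite mass in $|\zeta|>3$. Each pole of $g$ there carries mass at least one. Hence $g$ has finitely many poles.

The bounded slope also shows that the mean of $\log^+|g|$ over $|\zeta|=t$ is $O(\log t)$. The Nevanlinna characteristic of $g$ is thus $O(\log t)$. This forces $g$ to be rational (Hayman, 1964), contrary to A1. ∎

We now prove Theorem 1.

*Step 1: Linearization.* Suppose that (2) fails. Choose $\theta_n\in\Theta_M$ with
$$\eta=d(\theta_n,\theta_0)>n\Delta_r(\theta_n)^{1-\gamma}.$$
Then $\Delta_r(\theta_n)\to0$. By compactness and Lemma 4, $\eta\to0$, and eventually $\Delta_r(\theta_n)\le\eta^{1+\gamma}$. Put
$$\lambda=(\ell_n-1)/\eta,\qquad u=(f_n-f)/\eta,\qquad h=(g_n-g)/\eta .$$
Then $|\lambda|+\|u\|+\|h\|=1$, $\int u=0$ and $h(0)=0$. Write $Q^\Gamma(x)=Q(x,g(x))$, and define
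$$\Psi(Q)=\int\big\{uQ^\Gamma+hf(\partial_yQ)^\Gamma+\lambda xf(\partial_xQ)^\Gamma\big\},\qquad\psi(s,t)=\Psi(e^{sx+ty}).$$

The Laplace transform $\tilde\phi$ of $P_{\theta_n}$ equals $\phi+\eta\psi+O(\eta^2)$ locally uniformly. Hence $\eta^{-1}(\tilde\phi\phi^\otimes-\phi\tilde\phi^\otimes)$ is locally bounded, uniformly in $n$. Its $L^2$ norm on $(i[-r,r])^2$ is at most $\eta^\gamma$. It is uniformly Lipschitz there, so its supremum on that square is small. By (F1) in each variable, it is small on compact sets. Expanding, we find that on a fixed bidisc about the origin
$$\psi(s,t)-\{a(s)+b(t)\}\phi(s,t)\quad\text{is small}, \tag{7}$$
where $a(s)=\psi(s,0)/\phi(s,0)$ and $b(t)=\psi(0,t)/\phi(0,t)$ are uniformly bounded.

By (7) and Lemma 3, near $0$ the function $a(s)$ differs by a small amount from
$$\sum_j\sigma_j(s)\,\partial_t^j(\psi-b\phi)(s,0).$$
This function is entire and bounded by $Ce^{C|s|}$, uniformly in $n$. Replace $a$ by it, which preserves (7). Now $|a^{(j)}(0)|\le C^{j+1}$, so
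$$\langle a,q\rangle=\sum_ja^{(j)}(0)\,q^{(j)}(0)/j!$$
is bounded by a constant times the supremum of $|q|$ on a fixed disc. Define
$$F_Q(\tau)=\int Q(x+\tau,g(x))f(x)\,dx,\qquad\mathcal N(Q)=\langle a,F_Q\rangle .$$
Then $\mathcal N(e^{sx+ty})=a(s)\phi(s,t)$.

*Step 2: Removing the outcome noise.* Let $\partial_\Gamma=\partial_x+g'(x)\partial_y$. This operator commutes with $\partial_y$ and satisfies $(\partial_\Gamma Q)^\Gamma=(Q^\Gamma)'$. Put
$$\omega=(1-x^2)p^3f^2,\qquad\mathcal SQ=f^{-1}\partial_\Gamma(\omega Q).$$
The coefficients $\omega/f$, $\omega g'/f$ and $\omega'/f$ of $\mathcal S$ are entire of finite order. Since $\omega(\pm1)=0$, we have $\int(\mathcal SQ)^\Gamma f=0$.

By (7), the functionals
$$q\mapsto(\Psi-\mathcal N)\{q(x)e^{ty}\}-b(t)\int qe^{tg}f$$
are null, uniformly for $t$ near $0$. Apply Lemma 1 to the tame functions $q$ defined by $q(x)e^{ty}=\mathcal S(e^{sx+ty})$, with $|s|\le1$. The term containing $b$ vanishes. Therefore
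$$\Lambda=(\Psi-\mathcal N)\circ\mathcal S\quad\text{is null.}$$
Integration by parts also gives
$$\Psi(\mathcal SQ)=\int\{U_0Q^\Gamma+U_1(\partial_yQ)^\Gamma\}+\lambda\int xf(\partial_x\mathcal SQ)^\Gamma, \tag{8}$$
where $U_0=-\omega(u/f)'$ and $U_1=-\omega h'$.

*Step 3: Localizing the ME perturbation.* The entire function $G(x,y)=p(x)\{y-g(x)\}$ vanishes on the graph. Take $Q=G^3e^{sx}q(y)$, where $q$ is a fixed polynomial times $e^{ty}$ and $|s|,|t|\le1$.

The quantity $\Psi(\mathcal SQ)$ involves at most two derivatives of $Q$ on the graph, so it is zero. The functions $Q$ are tame, so $\mathcal N(\mathcal SQ)=-\Lambda(Q)$ is small. Explicitly,
$$\mathcal N(\mathcal SQ)=\int\{H_0\,q(g)+H_1\,q'(g)\},$$
where
$$H_0(x)=f(x)\big\langle a,\{\mathcal S(G^3e^{sx})\}(x+\cdot,g(x))\big\rangle,$$
$$H_1(x)=f(x)\big\langle a,\{\omega g'f^{-1}G^3e^{sx}\}(x+\cdot,g(x))\big\rangle .$$
The functions $p^4H_0$ and $p^4H_1$ are tame. So is $p^8H$, where $H=g'^2H_0-g'H_1'+g''H_1$.

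By A2, there is a polynomial $\chi$ with $\chi(g(-1))=1$ that has double zeros at $g(1)$ and at all critical values of $g$ on $I$. The function $\chi(g)/g'^2$ is holomorphic near $I$. If $q$ is a multiple of $\chi$, integration by parts gives
$$\mathcal N(\mathcal SQ)=-\frac{H_1(-1)\,q(g(-1))}{g'(-1)}+\int\frac{q(g)}{g'^2}H .$$

First take $q(y)=\chi(y)\{y-g(-1)\}e^{ty}$. Lemma 2, with $w=\chi(g)\{g-g(-1)\}/(g'^2p^8)$, shows that $\|H\|$ is small. Then take $q=\chi$, which shows that $H_1(-1)$ is small. Now
$$H_1(-1)=f(-1)e^{-s}\langle a,Z(\tau)e^{s\tau}\rangle,\qquad Z(\tau)=\{\omega g'f^{-1}G^3\}(\tau-1,g(-1)).$$
The entire function $Z$ does not depend on $n$, is not identically zero, and vanishes at $0$. We have shown that
$$q\mapsto\langle a,Zq\rangle\quad\text{is null.} \tag{9}$$

*Step 4: Removing the ME perturbation.* Fix $\rho\ge\max(1,\|g\|)$, $c$ and $\kappa$ so that (4) holds for both $\Lambda$ and (9), and put $k=\lfloor\kappa m\rfloor$. These choices precede that of a radius $R>4\rho$, which is made in Step 5. We require that $Z$ have no zero on $|\tau|=R$. Constants $C_R$ may depend on $R$ but not on $n$.

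Let $T$ be the set of zeros of $Z$ in $|\tau|<R$, and let $l$ be their largest multiplicity. Consider functions $Q$ that are holomorphic on $\mathbb C\times\{|y|<y_1\}$ for some $y_1>2\rho$. We want to impose
$$F_{\mathcal SQ}^{(i)}(\tau)=0\quad(\tau\in T,\ i<l),\qquad\int xf(\partial_x\mathcal SQ)^\Gamma=0. \tag{10}$$
Each of these finitely many conditions involves derivatives of $Q$ of order at most $l+1$ along a single arc $\{(x+\tau,g(x)):x\in I\}$, with $\tau\in T$.

Call $\tau$ a period if $g(\cdot+\tau)\equiv g$. In particular, $0$ is a period. Set
$$G_T(x,y)=\prod_{\tau\in T\text{ not a period}}G(x-\tau,y)^{l+2}.$$
Then $G_T^\Gamma\not\equiv0$, and every $Q=G_T\tilde Q$ satisfies the conditions attached to non-periods.

For a period $\tau$, the arc lies on the complex graph of $g$. Substituting $\partial_x=\partial_\Gamma-g'\partial_y$ turns the left side of each remaining condition into a finite sum of terms
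$$\int_{I+\tau}w(x)\,\frac{d^i}{dx^i}(\partial_y^j\tilde Q)^\Gamma\,dx. \tag{11}$$
Each $w$ is meromorphic of order at most $M$, holomorphic near $I+\tau$, and independent of $n$.

Choose a nonzero linear ordinary differential operator $\mathcal W$ that annihilates all the functions $w^{(i)}$ arising in (11). The Wronskian operator of a basis of their span will do. After clearing denominators, its coefficients are entire of order at most $M$. Let $\mathcal W^*$ be its formal transpose, and let $\mathcal W^*_\Gamma$ be $\mathcal W^*$ with $d/dx$ replaced by $\partial_\Gamma$. Define
$$\mathcal BQ=G_T\,\mathcal W_\Gamma^*(\nu Q),\qquad\nu(x)=\Big[p(x)\prod_{\tau\in T}\{1-(x-\tau)^2\}\Big]^{j_0}.$$
Take $j_0$ so large that $\mathcal B$ has entire coefficients and that no boundary terms arise in the integrations by parts below.

For $\tilde Q=\mathcal W^*_\Gamma(\nu Q)$ we have $(\partial_y^j\tilde Q)^\Gamma=\mathcal W^*\{\nu(\partial_y^jQ)^\Gamma\}$. Every term (11) therefore vanishes on integration by parts. Thus $\mathcal BQ$ satisfies (10) for every $Q$. By (8),
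$$\int\{V_0Q^\Gamma+V_1(\partial_yQ)^\Gamma\}=\Lambda(\mathcal BQ)+\langle a,F_{\mathcal{SB}Q}\rangle, \tag{12}$$
where
$$V_0=\nu\,\mathcal W\{G_T^\Gamma U_0+(\partial_yG_T)^\Gamma U_1\},\qquad V_1=\nu\,\mathcal W(G_T^\Gamma U_1).$$
By (10), $F_{\mathcal{SB}Q}/Z$ is holomorphic on $|\tau|\le R$. By (9), (4) and the maximum principle, the last term of (12) has modulus at most
$$C_R\{\eta^c+(\rho/R)^k\}\|F_{\mathcal{SB}Q}\|_R.$$

*Step 5: The functions $V_0$ and $V_1$ tend to zero.* Let $V$ be $p^2V_0$ or $p^2V_1$, and let
$$\hat V(\zeta)=\int \frac{V(x)}{\zeta-x}\,dx.$$
Moving all derivatives off $u$ and $h$ by parts shows that $|\hat V|\le C_R$ on $|\zeta|>2$.

Suppose that $2<|\zeta|\le R$, and that $y_0=g(\zeta)$ is finite with $|y_0|\ge4\rho$. The function
$$Q_\zeta(x,y)=\frac{p(x)\{1-g(x)/y_0\}}{(\zeta-x)(1-y/y_0)}$$
is entire in $x$, because its numerator vanishes at $x=\zeta$. Its derivatives up to any fixed order are bounded by $C_R$ on $\{|x|\le R+2,\ |y|\le|y_0|/2\}$. Also $Q_\zeta^\Gamma=p/(\zeta-x)$.

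For $Q=GQ_\zeta$ we have
$$\big(Q^\Gamma,(\partial_yQ)^\Gamma\big)=\big(0,\;p^2/(\zeta-x)\big).$$
For $Q=pQ_\zeta-G\,\partial_yQ_\zeta$ the two entries are interchanged. Insert these two functions in (12), and apply (4) to $\Lambda$ with radius $\min(|y_0|,R)/2$. By (3), $\eta^c\le(\rho/R)^k$ eventually. Hence
$$|\hat V(\zeta)|\le C_R\Big\{\frac{2\rho}{\min(|g(\zeta)|,R)}\Big\}^k .$$
This extends to the poles of $g$ by continuity.

Apply Lemma 5 to $k^{-1}\log|\hat V/C_R|$ with $B=4\rho$. For any given $A$ and all sufficiently large $R$, it yields $|\hat V|\le C_Re^{-Ak}$ on $|\zeta|=3$. Therefore
$$\Big|\int x^iV\Big|\le C_R\,3^{i}e^{-Ak}\qquad\text{for all }i\ge0 .$$

It remains to pass from moments to functions. Let $p_n$ be the denominator attached to $\theta_n$. By equicontinuity, $|p|$ and $|p_n|$ exceed $1/(2M)$ on a fixed open ellipse $\Omega\subset\{|z|<2\}$ with foci $\pm1$. By construction,
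$$V=\frac{F}{\eta\,(pp_n)^{j_1}}$$
for a fixed $j_1$. Here $F$ is a fixed polynomial expression in the derivatives of $p_n$, $p_nf_n$ and $p_ng_n$, with entire coefficients of order at most $M$. Thus $|F(z)|\le C_R\exp(|z|^{M+1})$. The exponent $M+1$ does not depend on $R$.

Fix an integer $K>3(M+1)/\kappa$, and let $q$ be the Taylor polynomial of $F/\eta$ of degree $Kk$. By (F3) and (3), eventually $|q-F/\eta|\le\eta$ on $|z|\le2$. Since $pp_n$ is positive on $I$,
$$\int|q|^2\le C_R\int\frac{|q|^2}{(pp_n)^{j_1}}\le C_R\Big\{\Big|\int\bar qV\Big|+\eta\|q\|\Big\}.$$
The moment bound and (F2) give
$$\sup_{|z|\le2}|q(z)|\le C_R\,C_0^{Kk}(e^{-Ak}+\eta),$$
where $C_0>1$ is an absolute constant. Neither $K$ nor $C_0$ depends on $R$. We may therefore set $A=1+K\log C_0$, and then choose $R$ by Lemma 5. With this choice, $V_0$ and $V_1$ tend to zero uniformly on $\Omega$.

*Step 6: Compactness and contradiction.* Choose an ellipse $\mathcal C\subset\Omega$ with foci $\pm1$ that avoids the zeros of $\nu\omega G_T^\Gamma$ and of the leading coefficient of $\mathcal W$. On $\mathcal C$, the definitions of $V_1$ and $V_0$ form a triangular system of linear differential equations for $(h,u)$. Its order is at least one, its coefficients are fixed, and its leading matrix is invertible. The highest derivatives of $u$ and $h$ are thus bounded on $\mathcal C$ by a constant times the lower ones, plus $o(1)$.

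The interpolation inequality for intermediate derivatives on $\mathcal C$ now gives
$$\sup_{\mathcal C}(|u'|+|h'|)\le CB_n,\qquad B_n=|\lambda|+\sup_{\mathcal C}|u|+\sup_{\mathcal C}|h|\ge1 .$$
By the Arzelà–Ascoli theorem and the maximum principle, a subsequence of $(\lambda,u,h)/B_n$ converges uniformly on and inside $\mathcal C$. The limit $(\lambda^*,u^*,h^*)$ is nonzero and holomorphic, with $\int u^*=0$ and $h^*(0)=0$.

Divide (7), with its original $a$, by $B_n$ and pass to the limit. This gives $\psi^*=\{a^*(s)+b^*(t)\}\phi$ near the origin, with $a^*(0)=b^*(0)=0$. By Lemma 3, $a^*$ is entire, and
$$a^*\phi_0=\int e^{sx}(u^*+s\lambda^*xf),$$
$$a^*\phi_1+b^{*\prime}(0)\phi_0=\int e^{sx}(gu^*+h^*f+s\lambda^*xfg).$$
Both right sides are $O(e^{|\operatorname{Re}s|})$. By (6), $a^*(s)=O(|s|)$, so $a^*(s)=a_1s$.

Divide the first identity by $s\phi_0(s)$ and let real $s\to\pm\infty$. This gives $a_1=\lambda^*$ and $a_1=-\lambda^*$, so both vanish. The first identity then gives $u^*=0$. The second shows that $h^*$ is constant, and so $h^*=h^*(0)=0$. The limit is therefore zero, a contradiction. ∎

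### A.2 Proof of Theorem 2

Let $\|P-P'\|_*$ be the sum of the $L^2(\mathsf N)$ norms of $\Phi_P-\Phi_{P'}$ evaluated at $(s,t)$, at $(s,0)$ and at $(0,t)$. It is at most $6$, and
$$|D(P,\theta)-D(P',\theta)|\le\|P-P'\|_*\quad\text{for every }\theta .$$
Let $P^0$ be the law of $(W,Y)$ under the reference model. Then $D(P^0,\theta_0)=0$. Restricting the integral to $[-r,r]^2$ gives $D(P^0,\theta)\ge c_r\Delta_r(\theta)$ with $c_r>0$.

The coupling moves $P^0$ by at most $11\varepsilon$ in $\|\cdot\|_*$, because
$$|e^{i\xi\cdot z}-e^{i\xi\cdot z'}|\le(2+|\xi|)\min(1,|z-z'|).$$
The adversary adds at most $6\varepsilon$. The sampling error has mean at most $3/\sqrt n$ and bounded differences $6/n$. By McDiarmid's inequality, $\|P_n-P^0\|_*\le17\delta_n$ with the stated probability.

The mean of the Dirichlet process posterior is within $6c_0/n$ of $P_n$. A draw has expected squared distance at most $9/n$ from this mean. By Markov's inequality, it is within $\delta_n$ of the mean with the stated conditional probability.

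It therefore suffices to treat a law $P$ with $\|P-P^0\|_*\le K\delta_n$, where $K$ is fixed. Comparison with $\theta_0$ gives
$$D(P,\hat\theta(P))+\delta_nM(\hat\theta(P))\le\{K+M(\theta_0)+1\}\delta_n .$$
Hence $\hat\theta(P)$ lies in a fixed $\Theta_M$, and $\Delta_r(\hat\theta(P))\le C\delta_n$. Theorem 1 completes the proof. ∎

### A.3 Proof of Corollary 1

We use the martingale argument of Doob (1949). Work under the joint law of the parameters and the data. Let $J_n$ be the indicator of $d(\hat\theta_n,\theta)>n^{-1/2+\gamma}/2$. By Theorem 2 with $\varepsilon=0$, the Borel–Cantelli lemma and Fubini's theorem, $J_n\to0$ almost surely.

By dominated convergence for conditional expectations along a filtration, $\mathbb E(J_n\mid W_{1:n},Y_{1:n})\to0$ almost surely. The posterior thus concentrates on the ball of radius $n^{-1/2+\gamma}/2$ about $\hat\theta_n$, and this ball eventually contains the truth. The triangle inequality and Fubini's theorem give the claim for rational $\gamma$, and hence for all $\gamma$. The stated example is checked in Appendix B. ∎

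### A.4 Proof of Proposition 1

Write $g_0=q_1/q_0$, with real polynomials of degree at most $j$ and $q_0\neq0$ on $I$. If $Q$ has total degree at most $k$, then $q_0^kQ(\ell_0x,g_0(x))$ is a polynomial of degree at most $(j+1)k$. By counting dimensions, there is a real polynomial $q$ of degree at most $k'=(j+1)k+2$ with $q(0)=0$, $\|q\|=1$ and
$$\int q(x)\,Q(\ell_0x,g_0(x))f_0(x)\,dx=0\quad\text{for all such }Q .$$

For small $\eta$, take the largest $k$ with $k'!\le1/\eta$, and put $g=g_0+\eta q$. Then $k!=\eta^{-1/(j+1)+o(1)}$. Bernstein's inequality gives
$$|\eta q(z)|\le\eta(1+2|z|)^{k'}\le e^{1+2|z|}.$$
Hence $(\ell_0,f_0,g)$ lies in a fixed $\Theta_M$.

Translate both noiseless pairs by the mean under $\theta_0$, and let $\mu_\alpha$ be the difference between their moments of multi-index $\alpha$. We always have $|\mu_\alpha|\le C^{|\alpha|}\eta$. For $|\alpha|\le k$ the first-order term vanishes, so $|\mu_\alpha|\le C^{|\alpha|}\eta^2$.

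By Jensen's inequality, the observed density under $\theta_0$ is at least a constant times the standard normal density. The Hermite expansion, as in Wu and Yang (2020), therefore gives
$$\chi^2\le C\sum_\alpha\mu_\alpha^2/\alpha!. \tag{13}$$
The right side is at most $C\eta^4+\eta^2C^k/k!$, which is below $\eta^{2+1/(j+2)}$ for small $\eta$. Take $\eta=\delta^{1-c}$ with $c=1/(2j+5)$. ∎

### A.5 Proof of Proposition 2

Let $h$ be the convolution of the standard normal and standard Laplace densities. It is entire, and $|h(w+z)|\le e^{|z|+|z|^2/2}h(w)$ for real $w$ and complex $z$. Hence
$$K_x(w,y)=h(w-x)h(y-e^x)$$
is an entire function of $x$ with values in $L^1(\mathbb R^2)$. Define
$$L(q)=\frac12\int\Big\{\frac{1-i}2q(x+2\pi i)+\frac{1+i}2q(x-2\pi i)-q(x)\Big\}dx .$$
This functional is real on real polynomials, with $L(1)=0$, $L(x)=2\pi$ and $L(x^2)=-4\pi^2$. Since $e^x$ has period $2\pi i$,
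$$L(K)(w,y)=\frac12\int\dot h(w-x)h(y-e^x)\,dx,$$
where
$$\dot h(w)=\frac{1-i}2h(w-2\pi i)+\frac{1+i}2h(w+2\pi i)-h(w).$$
The function $\dot h$ is real, with $|\dot h|\le Ch$, $\int_{\mathbb R}\dot h=0$ and $\int_{\mathbb R}w\dot h=2\pi$.

Let $q_k$ be the real polynomial of degree at most $k$ such that $\int q_kq=L(q)$ whenever $\deg q\le k$. By (F2), $\sup_{|z|\le2}|q_k|\le C_1^k$ for some $C_1\ge1$. Put $\eta=(2C_1)^{-k}$. For large $k$, compare two models in which $Y=e^X+E$ and $E$ has density $h$:

1. $X$ has density $1/2+\eta q_k$ on $I$, and $N$ has density $h$.
2. $X$ is uniform on $I$, and $N$ has density $h+\eta\dot h$.

The observed densities differ by $\eta\{\int q_kK_x\,dx-L(K)\}$. By (F3), the $L^1$ norm of this difference is at most $C_R(8/R)^k$ for every $R\ge16$. It is therefore smaller than every power of $\eta$.

In the second model, move the mean $2\pi\eta$ of $N$ into $X$. This leaves the observed law unchanged and gives $\beta=e^{-2\pi\eta}$. Both models now lie in the stated class. Their values of $\beta$ differ by an amount of order $\eta$, and so do their values of $\operatorname{var}(X)$.

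For $n=\lceil\eta^{-2/\gamma}\rceil$, the total variation distance between the laws of the two samples tends to zero, while $\eta n^{\gamma}\to\infty$. ∎

## B Verifying Assumptions A1–A2 in two scenarios

*Scenario 1 (sigmoid regression).* The curve $\beta_1/[1+\exp\{-\beta_2(x-\beta_3)\}]$, with $\beta_1\beta_2\ne0$, is a ratio of entire functions of finite order whose denominator is positive on $\mathbb R$. It has infinitely many poles, and its derivative never vanishes on $\mathbb R$. Hence A1–A2 hold on every interval.

*Scenario 2 (GP prior).* Let the GP be independent of the latent interval $[x_-,x_+]$. Condition on this interval and on all hyperparameters.

A normal location mixture with bandwidth $\sigma$ is entire, positive on $\mathbb R$, and bounded by $C\exp\{(\operatorname{Im}z)^2/(2\sigma^2)\}$, whatever the mixing law.

Up to scaling, the squared-exponential GP is
$$\mathsf G(x)=e^{-x^2/2}\sum_{j\ge0}\xi_jx^j/\sqrt{j!},$$
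with independent standard normal $\xi_j$. Almost surely it is entire of order at most two, so $\theta\in\Theta$. Each $\mathsf G^{(j)}(0)$ is a nondegenerate normal variable. Thus $\mathsf G$ is almost surely not a polynomial, which gives A1.

Almost surely, $\mathsf G(x_+)\neq\mathsf G(x_-)$ and $\mathsf G'(x_-)\ne0$. Bulinskaya's lemma states that a process with $C^1$ paths and uniformly bounded marginal densities on a compact interval almost surely has no zero at which its derivative vanishes (Azaïs and Wschebor, 2009, Chapter 1). Applying it to $\mathsf G(x)-\mathsf G(x_-)$ on each interval $[x_-+1/j,x_+]$ gives A2.
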